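\documentclass[notitlepage,11pt,reqno]{amsart}
\usepackage{amssymb,bm}
\usepackage[mathscr]{eucal}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eG}{\mathscr{G}}
\newcommand{\eH}{\mathscr{H}}
\newcommand{\eD}{\mathfrak{D}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\so}{\mathfrak{o}}
\newcommand{\eps}{\varepsilon}
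\newcommand{\bpi}{\bm{\pi}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Short proofs for ergodic MFG]
{Short Proofs for Discrete Time Ergodic Mean Field Games under Drift and Minorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Biswas's existence theorem for discrete time mean field games with ergodic cost. The transition kernel is weakly continuous, does not depend on the population, and satisfies a geometric drift condition with minorization on a large compact set. The cost is continuous and grows more slowly than the Lyapunov function. One contraction estimate, used in the weighted closure of the bounded continuous functions, replaces the split chain, the vanishing discount limit and the equicontinuity arguments. It also gives $N$-person Nash equilibria under a growth bound in the measure variable, and their convergence under further convexity and continuity assumptions. The value function is continuous if the Lyapunov function is locally bounded. The original proofs use this local boundedness, and that of the growth bound, without stating them, and we show by examples that neither can be omitted.
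\end{abstract}

\maketitle

\section{\bf Introduction}

The purpose of this article is to give short, self-contained proofs of the results of Biswas \cite{biswas} on mean field games (MFG) with ergodic cost in discrete time. In these games, which go back to Huang, Malham\'e and Caines \cite{hmc} and Lasry and Lions \cite{lasry-lions}, an agent minimizes a cost that depends on the distribution of a population. Here the agent controls a Markov chain and the cost is a long run average. A solution is a distribution that is invariant under an optimal response to itself.

The main existence result of \cite{biswas} is its Theorem~3.2, which rests on the optimality equation of its Theorem~3.1. Theorems~4.1 and 5.1 there give Nash equilibria for the $N$-person game and their convergence to MFG solutions. The proofs split a pair of independent chains, estimate the hitting time of a pseudo-atom, and deduce equicontinuity of the discounted value functions. Compactness arguments and a stochastic representation are then needed each time the cost varies.

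We recall the closest related work. Wi\k{e}cek \cite{wiecek} proves existence on compact spaces. Saldi \cite{saldi} proves it on Polish spaces, for bounded costs and with minorization on the whole space. He solves the optimality equation by a contraction, and closes the graph of the best response map through convergence of value iterates and a portmanteau argument. These two papers allow the kernel to depend on the population, which we do not, but they do not cover the unbounded costs and local minorization of \cite{biswas}. For finite regularized games, Lipschitz estimates in the span seminorm appear in \cite{akbas}.

Our two main tools are known. Lemma~\ref{L-contr} and the ergodic part of Lemma~\ref{L-erg} are the argument of Hairer and Mattingly \cite{hairer-mattingly}, which Shen, Stannat and Obermayer \cite{shen} applied to optimality equations. We reprove what we use. Fixed points on state-action distributions go back to Jovanovic and Rosenthal \cite{jovanovic}. Arapostathis, Biswas and Carroll \cite{abc} use ergodic occupation measures, and also study symmetric equilibria, for games driven by diffusions; see \cite{dlt} for a finite horizon counterpart.

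The simplification comes from running the contraction in the closure $\cE$ of the bounded continuous functions in the weighted norm. Membership of $\cE$ gives at once the regularity, growth and uniform integrability that are otherwise proved separately. In summary:
\begin{itemize}
\item[--] the solution of the optimality equation is a Lipschitz function of the cost in $\cE$, so the graph of the best response map is the zero set of a continuous function;
\item[--] the same fixed point lemma gives both an MFG solution and a symmetric Nash equilibrium;
\item[--] convergence of equilibria reduces to a law of large numbers in $\cE$.
\end{itemize}
The existence proofs use no topology on controls, no Harris recurrence assumption, and not condition (A6) of \cite{biswas}. The Lipschitz condition (A5)(3) of \cite{biswas} is not used at all.

Two boundedness conditions are used in \cite{biswas} without being stated. The first is that the Lyapunov function is bounded on compact sets. We need this only to obtain continuity of the value functions and their locally uniform estimates, and continuity can fail without it (Example~\ref{E-1}). The second is that the functions in the growth bound \cite[(2.5)]{biswas} are bounded on compact sets. This concerns only the $N$-person results, and the convergence theorem is false without it (Example~\ref{E-2}).

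Section~\ref{S-model} describes the model and proves three lemmas. Section~\ref{S-MFG} proves existence of an MFG solution. Sections~\ref{S-Nash} and \ref{S-conv} treat the $N$-person game and its limit. Section~\ref{S-HJB} solves the optimality equation. Our four theorems carry the same numbers as their counterparts in \cite{biswas}.

\subsection{Notation}
For a Polish space $S$, $\cC(S)$ and $\cC_b(S)$ denote the continuous and the bounded continuous functions. The set $\cP(S)$ of Borel probability measures carries the weak topology, and $\mu(f)=\int f\,d\mu$. An empirical measure is one of the form $\frac1n\sum_{j=1}^n\delta_{y_j}$. Besides textbook measure theory and Banach's fixed point theorem, we use three facts.
\begin{itemize}
\item[(F1)] A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point \cite[Corollary~17.55]{ali-bor}.
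\item[(F2)] If $H(x,u)$ is Borel in $x$ and continuous in $u$, where $u$ ranges over a compact metric space, then some Borel map $w$ satisfies $H(x,w(x))=\min_uH(x,u)$ for all $x$ \cite[Theorem~18.19]{ali-bor}.
\item[(F3)] For measures with finite $p$-th moment, convergence in the Wasserstein metric $\eD_p$ is equivalent to weak convergence together with convergence of the $p$-th moments \cite[Theorem~7.12]{villani}.
\end{itemize}

\section{\bf Model and Assumptions}\label{S-model}

The state space $(\cX,d)$ is Polish, with a distinguished point $0$. As in \cite{biswas}, it is the union of compact sets $K_n$, each contained in the interior of the next. The control space $\Act$ is compact metric. We put $\cZ=\cX\times\Act$ and regard functions on $\cX$ as functions on $\cZ$. The transition kernel is $P(dy|x,u)$, and $Pf(x,u)=\int f(y)P(dy|x,u)$.

A Markov control is a sequence of Borel maps $v_n\colon\cX\to\cP(\Act)$. It generates a state-action process $(X_n,U_n)$, with expectation $\Exp^v_x$ when $X_0=x$. We write $\Uadm$ for the Markov controls and $\Usm$ for the stationary ones. For $v\in\Usm$ let $F^v(x)=\int F(x,u)\,v(du|x)$ and $P_vf=(Pf)^v$. We assume the following about the dynamics.
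\begin{itemize}
\item[{\bf (B1)}] There are a function $\cV\colon\cX\to[1,\infty)$ with compact sublevel sets, a nonempty compact set $C$ on which $\cV$ is bounded, and constants $\beta_1\in(0,1)$, $\beta_2>0$ such that
\[
P\cV\le\cV-\beta_1\cV\,\mathbf 1_{C^c}+\beta_2\mathbf 1_C,
\qquad
\cV\ge\max\Big\{\sup_C\cV,\frac{2\beta_2}{\beta_1}\Big\}\ \text{ on }C^c.
\]
\item[{\bf (B2)}] $P$ maps $\cC_b(\cX)$ into $\cC_b(\cZ)$.
\item[{\bf (B3)}] There are $\gamma>0$ and $\nu\in\cP(\cX)$ with $P(\cdot|x,u)\ge\gamma\nu$ for all $(x,u)\in C\times\Act$.
\end{itemize}
We write $F\in\so(\cV)$ if $\sup_{K_n^c\times\Act}\abs F/\cV\to0$, where $\sup\emptyset=0$. Fix $p\ge1$, and let $\cP_p(\cX)$ be the measures with finite $p$-th moment, with the metric $\eD_p$. The running cost is a continuous function $r\colon\cZ\times\cP_p(\cX)\to[0,\infty)$, and $r_\mu=r(\cdot,\cdot,\mu)$.
\begin{itemize}
\item[{\bf (B4)}] $d(\cdot,0)^p\in\so(\cV)$.
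\item[{\bf (B5)}] (1) $\sup_{\mu\in\cK}r_\mu\in\so(\cV)$ for every compact $\cK\subset\cP_p(\cX)$.

\noindent(2) For each $\eps>0$ there is $A$ such that $r(x,u,\mu)\le A\cV(x)+\eps\mu(\cV)$ for all $(x,u)\in\cZ$ and all empirical measures $\mu$.
\end{itemize}

\begin{remark}\label{R-ass}
Conditions (B1)--(B4) and (B5)(1) follow from (A1)--(A4) and (A5)(1) of \cite{biswas}. If $C\ne\cX$, then (A1) forces $\beta_1<1$ and $\sup_C\cV<\infty$, so it is (B1). If $C=\cX$, then $\so(\cV)$ contains every function, and we take $\cV\equiv1$ and $\beta_1=\frac12$. Condition (B2) is (A2) applied to constant controls. Condition (B3) is part of (A3), while (B4) and (B5)(1) are unchanged.

Condition (B5)(2) is used only for the $N$-person game. In (A5)(2) the bound is $r(x,u,\mu)\le g_0(x)+\mu(g_1)$ with $g_0,g_1\in\so(\cV)$. This gives (B5)(2) when $g_0,g_1$ are bounded on compact sets, because then $g_i\le A_\eps+\eps\cV$ for every $\eps>0$.
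\end{remark}

Conditions (B1)--(B3) are in force from now on. Put $b=\beta_2+\beta_1\sup_C\cV$ and $\kappa=b/\beta_1$. From (B1), and then by iteration,
\begin{equation}\label{drift}
P\cV\le(1-\beta_1)\cV+b,\qquad
\Exp^v_x\cV(X_n)\le(1-\beta_1)^n\cV(x)+\kappa\quad(v\in\Uadm).
\end{equation}
Let $M=b/\gamma$ and $W=M+\cV$. For Borel functions $F$ on $\cZ$ define
\[
\norm F=\sup_{\cZ}\frac{\abs F}{W},\qquad [F]=\inf_{a\in\R}\norm{F-a}.
\]

\begin{lemma}\label{L-contr}
Let $\lambda=1-\frac{\beta_1}{4(M+1)}$. Then $[Pf]\le\lambda[f]$ for every Borel $f$ on $\cX$ with $\norm f<\infty$.
\end{lemma}

\begin{proof}
Since $P$ is linear and fixes constants, it suffices to show that $\abs f\le W$ implies $[Pf]\le\lambda$. Take $(x,u),(y,u')\in\cZ$, and put
\[
\Delta=\abs{Pf(x,u)-Pf(y,u')},\qquad s=\cV(x)+\cV(y).
\]
If $x,y\in C$, subtract $\gamma\nu$ from both transition measures. By (B3) and \eqref{drift},
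\[
\Delta\le PW(x,u)+PW(y,u')-2\gamma\nu(W)\le2M+(1-\beta_1)s.
\]
Otherwise, by (B1) and symmetry, we may assume that $x\notin C$ and $\cV(x)\ge\cV(y)$. As $\beta_2\le\beta_1\cV(x)/2$,
\[
\Delta\le PW(x,u)+PW(y,u')\le2M+s-\beta_1\cV(x)+\beta_2\le2M+\Big(1-\frac{\beta_1}4\Big)s.
\]
Since $s\ge2$, we have $2M+s\le(M+1)s$. So in both cases $\Delta\le\lambda(W(x)+W(y))$. Therefore $\sup(Pf-\lambda W)\le\inf(Pf+\lambda W)$, and any $a$ between these two numbers satisfies $\abs{Pf-a}\le\lambda W$.
\end{proof}

The Borel functions with $\norm F<\infty$ form a Banach space. Inside it, let
\[
\cE=\text{the closure of }\cC_b(\cZ),\qquad \cE_\cX=\text{the closure of }\cC_b(\cX).
\]
Norm convergence is uniform on each set $\{x\}\times\Act$, so elements of $\cE$ are continuous in $u$. For $S=\cX$ or $\cZ$, put $Q_R(S)=\{m\in\cP(S):m(\cV)\le R\}$.

\begin{lemma}\label{L-space}
\begin{enumerate}
\item[(a)] $\cC(\cZ)\cap\so(\cV)\subset\cE\subset\so(\cV)$, and likewise for $\cE_\cX$. If $\cV$ is bounded on compact sets, then norm convergence is uniform on compact sets and $\cE_\cX=\cC(\cX)\cap\so(\cV)$.
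\item[(b)] $P$ is a bounded operator from $\cE_\cX$ to $\cE$. The map $F\mapsto\min_uF$ sends $\cE$ to $\cE_\cX$ and is $1$-Lipschitz for both $\norm\cdot$ and $[\,\cdot\,]$.
\item[(c)] $Q_R(\cZ)$ is compact, and $(m,F)\mapsto m(F)$ is continuous on $Q_R(\cZ)\times\cE$. The same holds for $Q_R(\cX)$ and $\cE_\cX$.
\item[(d)] Under (B4) and (B5)(1), the map $\mu\mapsto r_\mu\in\cE$ is continuous on $\cP_p(\cX)$, and weakly continuous on each $Q_R(\cX)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Truncating a continuous $F\in\so(\cV)$ at the level $\max_{K_n\times\Act}\abs F$ changes it by at most $\sup_{K_n^c\times\Act}\abs F/\cV$ in norm. So $F\in\cE$. Bounded functions lie in $\so(\cV)$, since each sublevel set of $\cV$ lies in some $K_n$, and $\so(\cV)$ is closed under norm limits. The last sentence follows at once.

(b) We have $PW\le(1+b)W$, and $\abs{\min_uF-\min_uF'-a}\le\max_u\abs{F-F'-a}$ for $a\in\R$. Both maps preserve bounded continuous functions, so they preserve the closures.

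(c) The set $Q_R$ is tight and closed, because $\cV$ has compact sublevel sets. The map $m\mapsto m(F)$ is continuous for $F\in\cC_b$, and $\abs{m(F)-m(F')}\le(M+R)\norm{F-F'}$ on $Q_R$.

(d) By (a), $r_\mu\in\cE$. If $\mu_k\to\mu$ in $\cP_p(\cX)$, then $r_{\mu_k}\to r_\mu$ uniformly on each $K_n\times\Act$. Condition (B5)(1) for $\cK=\{\mu,\mu_1,\mu_2,\dots\}$ controls the complement, so $\norm{r_{\mu_k}-r_\mu}\to0$. Finally $d(\cdot,0)^p\in\cE_\cX$ by (a). Hence, by (c) and (F3), weak convergence in $Q_R(\cX)$ implies convergence in $\eD_p$.
\end{proof}

\begin{lemma}\label{L-erg}
For $v\in\Usm$, the kernel $P_v$ has a unique invariant probability measure $\eta_v$. It satisfies $\eta_v(\cV)\le\kappa$, and $P_v^nf\to\eta_v(f)$ pointwise whenever $\norm f<\infty$. With $m_v(dx,du)=\eta_v(dx)\,v(du|x)$, the sets
\[
\eH=\{m_v:v\in\Usm\},\qquad\eG=\{\eta_v:v\in\Usm\}
\]
are convex and compact.
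\end{lemma}

\begin{proof}
Averaging over $u$ does not increase $[\,\cdot\,]$, so Lemma~\ref{L-contr} gives
\begin{equation}\label{mix}
\abs{P_v^nf(x)-P_v^nf(y)}\le\lambda^n\norm f\,\big(W(x)+W(y)\big).
\end{equation}
Integrating in $y$ against $P_v(dy|x)$ shows that $P_v^n(\cdot|x)$ is Cauchy in total variation. Its limit $\eta_v$ is invariant, and by \eqref{mix} it does not depend on $x$. It is therefore the only invariant probability measure. By \eqref{drift}, $\eta_v(\cV)\le\kappa$. Integrating \eqref{mix} against $\eta_v(dy)$ gives the stated convergence.

Every $m\in\cP(\cZ)$ disintegrates as $\eta(dx)\,v(du|x)$. So, by uniqueness,
\[
\eH=\{m\in\cP(\cZ):m(Pf)=m(f)\text{ for all }f\in\cC_b(\cX)\}.
\]
This set is convex, closed by (B2), and contained in $Q_\kappa(\cZ)$. The set $\eG$ is its image under the marginal map.
\end{proof}

\section{\bf Mean Field Games}\label{S-MFG}

For a running cost $c\in\cE$ and a control $v\in\Uadm$, the ergodic cost is
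\[
J(x,v,c)=\limsup_{n\to\infty}\frac1n\Exp_x^v\sum_{k=0}^{n-1}c(X_k,U_k).
\]
We call $v$ \emph{optimal for $c$} if it minimizes $J(x,\cdot,c)$ over $\Uadm$ for every $x$.

\begin{theorem}\label{T-HJB}
Assume (B1)--(B3). For every $c\in\cE$ there is a unique pair $(V_c,\varrho_c)\in\cE_\cX\times\R$ with $V_c(0)=0$ and
\begin{equation}\label{HJB}
V_c(x)+\varrho_c=\min_{u\in\Act}H_c(x,u)\quad(x\in\cX),\qquad\text{where }H_c=c+PV_c.
\end{equation}
The map $c\mapsto(V_c,\varrho_c)$ is Lipschitz, and for every $x$
\[
\varrho_c=\min_{v\in\Uadm}J(x,v,c)=\min_{m\in\eH}m(c).
\]
For $v\in\Usm$ the following are equivalent:
\begin{enumerate}
\item[(i)] $v$ is optimal for $c$;
\item[(ii)] $m_v(c)=\varrho_c$;
\item[(iii)] $v$ is a \emph{minimizing selector}, that is, $(H_c)^v=V_c+\varrho_c$ holds $\eta_v$-almost surely.
\end{enumerate}
\end{theorem}

The proof uses only Section~\ref{S-model} and is given in Section~\ref{S-HJB}. Under (B5)(1) the theorem applies to $c=r_\mu$ for every $\mu\in\cP_p(\cX)$.

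\begin{definition}
A measure $\eta\in\eG$ is an \emph{MFG solution} if $\eta=\eta_v$ for some minimizing selector $v$ of \eqref{HJB} with $c=r_\eta$.
\end{definition}

\begin{theorem}\label{T-MFG}
Assume (B1)--(B4) and (B5)(1). Then an MFG solution $\eta$ exists. If $\cV$ is bounded on compact sets, then $(V_{r_\eta},\varrho_{r_\eta})$ is the unique solution of its equation \eqref{HJB} with $V\in\cC(\cX)\cap\so(\cV)$ and $V(0)=0$.
\end{theorem}

We state the fixed point argument in a form that also serves for $N$ players.

\begin{lemma}\label{L-fix}
If $\mu\mapsto c(\mu)$ is continuous from $\eG$ to $\cE$, then some $v\in\Usm$ is optimal for $c(\eta_v)$.
\end{lemma}

\begin{proof}
Write $m_\cX$ for the first marginal of $m\in\eH$, and put
\[
\Phi(m)=\big\{m'\in\eH:m'\big(c(m_\cX)\big)-\varrho_{c(m_\cX)}=0\big\}.
\]
This set is convex, and it is nonempty by Theorem~\ref{T-HJB}. The function of $(m,m')$ that defines it is continuous on $\eH\times\eH$, by Lemma~\ref{L-space}(c) and the continuity of $c\mapsto\varrho_c$. So $\Phi$ has closed graph. By Lemma~\ref{L-erg} and (F1) it has a fixed point $m_v$, and $v$ is optimal for $c(\eta_v)$ by Theorem~\ref{T-HJB}.
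\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-MFG}]
Apply Lemma~\ref{L-fix} to $c(\mu)=r_\mu$, which is continuous on $\eG\subset Q_\kappa(\cX)$ by Lemma~\ref{L-space}(d). The resulting $v$ is a minimizing selector by Theorem~\ref{T-HJB}. The last assertion follows from Lemma~\ref{L-space}(a).
\end{proof}

Theorems~3.1 and 3.2 of \cite{biswas} assert a continuous value function while requiring only lower semicontinuity of $\cV$. The next example shows that local boundedness has to be added for that conclusion.

\begin{example}\label{E-1}
Let $\cX=\{0\}\cup\{1/n:n\ge1\}\subset\R$, let $\Act$ be a single point, and let $r(x,u,\mu)=x$. The chain follows the continuous map $\frac1n\mapsto\frac1{n-1}$ for $n\ge2$, $1\mapsto0$, $0\mapsto0$. All the assumptions of \cite{biswas} hold with $\cV(0)=1$, $\cV(1/n)=2^n$, $C=\{0\}$, $\nu=\delta_0$ and $\beta_1=\beta_2=\gamma=\frac12$. Equation \eqref{HJB} forces $\varrho=0$ and $V(1/n)=1+\frac12+\dots+\frac1n$. This function lies in $\cE_\cX$ but is not continuous at $0$.
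\end{example}

\section{\bf N-person Games and Nash Equilibria}\label{S-Nash}

Let $N\ge2$ and $\bpi=(\pi_1,\dots,\pi_N)\in\eG^N$. Take independent random variables $Y_j$ with laws $\pi_j$, and define
\[
L_i=\frac1{N-1}\sum_{j\ne i}\delta_{Y_j},\qquad
\hat r^N_i(\bpi)(x,u)=\Exp r(x,u,L_i),\qquad
\bar\pi=\frac1N\sum_{j=1}^N\pi_j\in\eG.
\]
The function $\hat r_i^N(\bpi)$ is the running cost of player $i$. We use the notion of equilibrium in \cite[Definition~4.1]{biswas}.

\begin{definition}
A tuple $\bpi\in\eG^N$ is a \emph{Nash equilibrium} if for each $i$ there is $v_i\in\Usm$ that is optimal for $\hat r^N_i(\bpi)$ and satisfies $\eta_{v_i}=\pi_i$.
\end{definition}

\begin{theorem}\label{T-Nash}
Assume (B1)--(B5). For every $N\ge2$ there is a Nash equilibrium, and it can be chosen with $\pi_1=\dots=\pi_N$.
\end{theorem}

One lemma contains all that we need about the costs, here and in the next section.

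\begin{lemma}\label{L-LLN}
Assume (B1)--(B5). Each $\hat r^N_i$ is a continuous map from $\eG^N$ to $\cE$, and
\[
\lim_{N\to\infty}\ \sup_{\bpi\in\eG^N}\ \max_{i}\ \norm{\hat r^N_i(\bpi)-r_{\bar\pi}}=0.
\]
\end{lemma}

\begin{proof}
Metrize $\cP(\cX)$ by $\vartheta(\mu,\mu')=\sum_{k\ge1}2^{-k}\abs{\mu(f_k)-\mu'(f_k)}$, with suitable continuous $f_k$ satisfying $\abs{f_k}\le1$. We claim that for every $\eps>0$ there is $B$ such that
\begin{equation}\label{modulus}
\norm{r_\mu-r_{\mu'}}\le\eps\big(\mu(\cV)+\mu'(\cV)\big)+B\,\vartheta(\mu,\mu')
\end{equation}
whenever each of $\mu,\mu'$ is empirical or belongs to $\eG$.

By (B5)(2) and the boundedness of $\norm{r_\mu}$ on the compact set $\eG$, all such measures satisfy $\norm{r_\mu}\le A+\frac\eps2\mu(\cV)$ for some $A$. Put $s=\mu(\cV)+\mu'(\cV)\ge2$. The left side of \eqref{modulus} is then at most $2A+\eps s/2$, which settles the case $s\ge R:=4A/\eps$. If $s<R$, both measures lie in the compact set $Q_R(\cX)$. By uniform continuity on that set, there is $\delta>0$ such that the left side is at most $\eps$ when $\vartheta(\mu,\mu')<\delta$. The choice $B=2A/\delta$ covers the remaining case.

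By Lemma~\ref{L-space}(d), $r_{L_i}\in\cE$ depends continuously on $(Y_j)$. Its norm is integrable, since $\Exp L_i(\cV)\le\kappa$. So $\hat r^N_i(\bpi)=\Exp r_{L_i}$ is a Bochner integral in $\cE$.

Let $\bpi^k\to\bpi$ in $\eG^N$. Skorokhod's representation theorem, applied independently for each $j$, lets us assume that $Y^k_j\to Y_j$ almost surely. Then $\Exp\vartheta(L_i^k,L_i)\to0$, and \eqref{modulus} gives
\[
\limsup_{k\to\infty}\,\norm{\hat r^N_i(\bpi^k)-\hat r^N_i(\bpi)}\le2\eps\kappa.
\]
Next, $L_i(f_k)$ has variance at most $1/(N-1)$, and its mean is within $2/N$ of $\bar\pi(f_k)$. So \eqref{modulus} also gives
\[
\norm{\hat r^N_i(\bpi)-r_{\bar\pi}}\le2\eps\kappa+B\Big(\frac1{\sqrt{N-1}}+\frac2N\Big).
\]
As $\eps$ is arbitrary, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-Nash}]
The cost $c(\mu)=\hat r^N_i(\mu,\dots,\mu)$ does not depend on $i$, and it is continuous in $\mu$ by Lemma~\ref{L-LLN}. With $v$ from Lemma~\ref{L-fix}, the tuple $(\eta_v,\dots,\eta_v)$ is a Nash equilibrium.
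\end{proof}

\section{\bf Convergence of Nash equilibria}\label{S-conv}

Two more assumptions are used to compare the laws of individual players.
\begin{itemize}
\item[{\bf (B6)}] If $v_n,v\in\Usm$ and $v_n(x)\to v(x)$ in $\cP(\Act)$ for every $x$, then $\norm{\eta_{v_n}-\eta_v}_{TV}\to0$.
\item[{\bf (B7)}] $\Act$ is convex. For every sequence $\bpi^N\in\eG^N$, every $x$ and all $u\ne u'$, the functions $H^N=H_{\hat r_1^N(\bpi^N)}$ satisfy
\[
\liminf_{N\to\infty}\Big(\frac{H^N(x,u)+H^N(x,u')}2-H^N\Big(x,\frac{u+u'}2\Big)\Big)>0.
\]
\end{itemize}
Condition (B6) follows from (A2) and (A6) of \cite{biswas}. Condition (B7) is the midpoint form of (A7), which asks for strict convexity in $u$, uniformly in $N$. (The inequality displayed after (A7) in \cite{biswas} is printed in the reverse direction. We follow the statement of (A7), which is what the proof there uses.)

\begin{theorem}\label{T-conv}
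Assume (B1)--(B7). For each $N\ge2$ let $\bpi^N$ be any Nash equilibrium, and let $(V^N_i,\varrho^N_i)$ be the solution of \eqref{HJB} for the cost $c^N_i=\hat r^N_i(\bpi^N)$. Then:
\begin{enumerate}
\item[(i)] the family of all triples $(V^N_i,\varrho^N_i,\pi^N_i)$ is relatively compact in $\cE_\cX\times\R\times\cP(\cX)$;
\item[(ii)] as $N\to\infty$,
\[
\max_{i,j}\Big(\norm{V^N_i-V^N_j}+\abs{\varrho^N_i-\varrho^N_j}+\norm{\pi^N_i-\pi^N_j}_{TV}\Big)\to0;
\]
\item[(iii)] every subsequential limit of these triples, as $N\to\infty$, has the form $(V_{r_\eta},\varrho_{r_\eta},\eta)$ with $\eta$ an MFG solution.
\end{enumerate}
If $\cV$ is bounded on compact sets, then on every compact set the $V^N_i$ are uniformly bounded and equicontinuous, and $\max_{i,j}\abs{V^N_i-V^N_j}\to0$ uniformly.
\end{theorem}

\begin{proof}
Since $\eG$ is compact, every sequence $N\to\infty$ has a subsequence along which $\bar\pi^N$ converges to some $\eta\in\eG$. We show that $\eta$ is an MFG solution and that, along this subsequence,
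\begin{equation}\label{goal}
\max_i\Big(\norm{V^N_i-V_{r_\eta}}+\abs{\varrho^N_i-\varrho_{r_\eta}}+\norm{\pi^N_i-\eta}_{TV}\Big)\to0.
\end{equation}
This implies (ii) and (iii). It also implies (i), as there are finitely many triples for each $N$. The last sentence of the theorem then follows from Lemma~\ref{L-space}(a) and the Arzel\`a--Ascoli theorem.

By Lemmas~\ref{L-LLN} and \ref{L-space}(d), $\max_i\norm{c^N_i-r_\eta}\to0$. The Lipschitz property in Theorem~\ref{T-HJB} disposes of the first two terms in \eqref{goal}. With Lemma~\ref{L-space}(b), it also gives
\begin{equation}\label{ham}
\max_i\norm{H_{c^N_i}-H_{r_\eta}}\to0.
\end{equation}
By (B7), each $H_{r_\eta}(x,\cdot)$ is therefore strictly midpoint convex and has a unique minimizer $w(x)$. The map $w$ is Borel by (F2), and we regard it as a stationary control.

Let $v^N_i$ be the equilibrium controls. By Theorem~\ref{T-HJB}, $v^N_i(x)$ is carried by the minimizers of $H_{c^N_i}(x,\cdot)$ for $\pi^N_i$-almost every $x$. Using (F2), redefine $v^N_i$ on the exceptional set so that this holds for every $x$. The measure $\pi^N_i$ remains invariant. Now take any indices $i_N$ and any $x$. By \eqref{ham} and compactness of $\Act$, the minimizers of $H_{c^N_{i_N}}(x,\cdot)$ eventually lie in any given neighbourhood of $w(x)$. Thus $v^N_{i_N}(x)\to\delta_{w(x)}$. As the indices were arbitrary, (B6) gives $\max_i\norm{\pi^N_i-\eta_w}_{TV}\to0$. Averaging over $i$ yields $\eta=\eta_w$. So $\eta$ is an MFG solution and \eqref{goal} holds.
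\end{proof}

The last example shows that \cite[Theorem~5.1(i)]{biswas} fails if the function $g_1$ of Remark~\ref{R-ass} may be unbounded on a compact set.

\begin{example}\label{E-2}
Let $\cX=[0,1]\cup\{2,3,\dots\}$ with $d(x,y)=\min\{\abs{x-y},1\}$, let $p=1$, and let $\Act$ be a single point. Put
\[
P(\cdot|x,u)=\pi:=\tfrac12\mathrm{Leb}_{[0,1]}+\sum_{k\ge2}2^{-k}\delta_k.
\]
The assumptions of \cite{biswas} other than (A5) hold with $\cV(x)=\max\{1,x\}$, $\beta_1=\frac12$, $\beta_2=\pi(\cV)$ and $C=\{\cV\le4\beta_2\}$.

Let $g_1(y)=1/y$ on $(0,1]$ and $g_1=0$ elsewhere. It is lower semicontinuous and lies in $\so(\cV)$, but $\pi(g_1)=\infty$. For $k\ge3$ choose a Lipschitz function $0\le h_k\le g_1$ with $\pi(h_k)\ge k^22^{k^2}$. Choose also a Lipschitz function $\varphi_k\colon[0,1]\to[0,1]$ that equals $1$ at $1-\frac1k$ and vanishes outside $(1-\frac1{k-1},1)$. Define
\[
r(k,u,\mu)=\mu(h_k)\,\varphi_k\big(\mu(\{k\})\big)\qquad(k\ge3),
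\]
and $r=0$ at all other states. On a compact set of measures, $r(k,u,\cdot)$ vanishes for large $k$ by tightness, which gives (A5)(1). We have $r\le\mu(g_1)$, which is (A5)(2). Each $r(k,u,\cdot)$ is Lipschitz for $\eD_1$, which gives (A5)(3).

With $n=N-1\ge3$ opponents, the cost $c^N_i$ vanishes outside $\{3,\dots,n\}$. So \eqref{HJB} has the bounded continuous solution $V^N_i=c^N_i$, with $\varrho^N_i=\pi(c^N_i)$. Considering the event that one given opponent is in $[0,1]$ and the others are at $n$, we get
\[
\varrho^N_i\ge2^{-n}\,2^{-n(n-1)}\,\frac{\pi(h_n)}n\ge n.
\]
The equilibrium values are therefore unbounded.
\end{example}

\section{\bf Proof of Theorem~\ref{T-HJB}}\label{S-HJB}

\begin{proof}[Proof of Theorem~\ref{T-HJB}]
Let $T_cf=\min_u(c+Pf)$. By Lemmas~\ref{L-space}(b) and \ref{L-contr}, $T_c$ maps $\cE_\cX$ to itself and
\begin{equation}\label{T}
[T_cf-T_{c'}f']\le\norm{c-c'}+\lambda[f-f'].
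\end{equation}
So $T_c$ is a contraction of the Banach space $\cE_\cX/\R$, whose norm is $[\,\cdot\,]$. Let $V_c$ be the representative of its unique fixed point that vanishes at $0$. Being a fixed point means that $T_cV_c-V_c$ is a constant $\varrho_c$. This proves existence and uniqueness in \eqref{HJB}.

By \eqref{T}, $[V_c-V_{c'}]\le\norm{c-c'}/(1-\lambda)$. If $f(0)=0$, then $\abs a\le W(0)\norm{f-a}$ for all $a\in\R$, so $\norm f\le(1+W(0))[f]$. Hence $c\mapsto V_c$ is Lipschitz, and so is $c\mapsto\varrho_c=T_cV_c(0)$.

For any $v\in\Uadm$, equation \eqref{HJB} gives
\[
\Exp^v_xc(X_k,U_k)\ge\varrho_c+\Exp^v_xV_c(X_k)-\Exp^v_xV_c(X_{k+1}).
\]
The expectations on the right are bounded in $k$ by \eqref{drift}. Summing over $k$ yields $J(x,v,c)\ge\varrho_c$.

For $v\in\Usm$, apply Lemma~\ref{L-erg} to $c^v$ and use the invariance relation $m_v(PV_c)=m_v(V_c)$. This gives
\[
J(x,v,c)=m_v(c)=\varrho_c+m_v\big(H_c-V_c-\varrho_c\big).
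\]
The last integrand is nonnegative, and its integral vanishes exactly when $v$ is a minimizing selector. Such a selector exists by (F2). This proves both formulas for $\varrho_c$ and the equivalence of (i)--(iii).
\end{proof}

\end{document}
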